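# How Far Ahead Must an Age-of-Information Scheduler See?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $M$ sources that share one transmission per slot over $T$ slots. Each source has its own channel, and the service rates have total variation at most $V_T$. Age-of-Information (AoI) regret in this coupled model is measured against an oracle that knows all future rates. We ask how much of that future is needed, by giving the scheduler exact rates for a window of $W$ slots. For two sources, the minimax regret is of order $V_Te^{-\Theta(W)}$. For three or more, it is at least of order $\min\{V_T,T/W\}$ and at most of order $T/W$. The window needed for regret $\bar R$ therefore jumps from $\Theta(\log(V_T/\bar R))$ to $\Theta(T/\bar R)$. The cause is the cyclic order in which three equally reliable sources are served, which channel randomness never erases. Under slow drift this is the only obstruction: if the rates stay in a compact set in which no three are equal, regret decays exponentially in $W$ for every $M$.

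## I. Introduction

A base station can often predict link quality from trajectories and radio maps. Long predictions are expensive, so it is useful to know how far ahead an AoI scheduler needs to see.

The question arises from the three models of Wang, Zhang, Cheng, and Zhao [1]. In their single-source and decoupled models, the oracle uses only the current service rates. In their coupled model, each source is tied to its own channel, and the oracle solves a dynamic program over the entire future. We determine how much of this foresight it uses.

One might expect random failures to erase the effect of a decision quickly, so that a short forecast suffices. This is true for two sources and false for three. Three sources with equal rates are served oldest first, either in the cyclic order $1,2,3$ or in the cyclic order $1,3,2$. Failures delay the cycle but never reverse it. A deliberate reversal has a fixed cost, and small future changes in the rates can favor either order. Deciding whether to reverse can thus require a very long forecast.

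### A. Related Work

*AoI scheduling.* Max-Age scheduling is optimal in symmetric broadcast networks [2]. For unknown drifting rates, [1] proves regret $\widetilde O(V_T^{1/3}T^{2/3})$ in the coupled model, without separating the cost of estimation from the value of foresight. Banerjee, Bhattacharjee, and Sinha [3] propose receding-horizon scheduling with predicted ON/OFF states and evaluate it numerically. We know of no earlier bounds on the forecast length needed in the coupled model.

*Look-ahead in control and Markov decision processes.* Ergodicity has long been used to limit the influence of distant data in non-homogeneous MDPs [4]. Predictions give exponential gains in linear-quadratic control [5]. Closest to our upper bounds, Zhang, Nakahira, and Qu [6] prove regret $O(Te^{-cW})$ for finite MDPs; see also [7]. They assume that the optimal policy and any other policy, started from any two states, have overlapping laws after a fixed number of steps. They also give a counterexample without this assumption.

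That assumption fails here for every $M$, since a policy that ignores a very old source cannot overlap with one started from fresh ages. We prove the overlap needed for optimal policies, replace the factor $T$ by $V_T$, and identify when exponential decay is impossible.

*Switching costs.* Our multi-source lower bound finds a two-state metrical task system [8] inside the age dynamics. The matching upper bound adapts fixed-horizon control, for which $1/W$ guarantees are familiar [9].

*Borrowed techniques.* We take the model and the reset benefit from [1]. Our no-starvation argument adapts its Lemmas 6 and 7 to time-varying rates and uncapped ages. We also use Doeblin's coupling method and a perturbed form of Smith's sequencing rule [10].

### B. Our Contributions

- For two sources, we prove upper and lower bounds of the form $V_Te^{-\Theta(W)}$.
- For three or more sources, we prove a lower bound of order $\min\{V_T,T/W\}$, valid in any neighborhood of any vector with three equal rates. A lazy replanning scheduler attains order $T/W$. These bounds determine the necessary window up to constants, and also the minimax regret under a switching budget.
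- For slowly drifting rates without triple ties, we prove exponential decay for any number of sources.

Section II gives the model. Sections III and IV treat two sources and three or more sources. Section V treats channels without triple ties, and Section VI concludes. All proofs are in the appendices.

## II. System Model

### A. AoI Dynamics and Regret

There are $M\ge2$ sources with age vector $A(t)$, and $A(1)=\mathbf 1$. In slot $t$ the scheduler selects a source $I_t$. The transmission succeeds with probability $\mu_{I_t}(t)$, independently of the past.

From state $a$, a failure leads to $f(a)=a+\mathbf 1$. A delivery of source $i$ leads to $r_i(a)$, which is $f(a)$ with coordinate $i$ replaced by one. The cost of a policy is $\mathbb E\sum_{t\le T}|A(t)|$, where $|a|=\sum_i a_i$.

The oracle knows the path $\mu$ but not the outcomes. Its cost-to-go satisfies $J_{T+1}=0$ and
$$
J_t(a)=|a|+J_{t+1}(f(a))-\max_i\mu_i(t)D_{t,i}(a),
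$$
where $D_{t,i}(a)=J_{t+1}(f(a))-J_{t+1}(r_i(a))$ is the reset benefit.

We call $\mu_i(t)D_{t,i}(a)$ the *score* of source $i$. Its *gap* $g_t(a,i)\ge0$ is the largest score minus its own. The *optimal policy* for $\mu$ selects a source of largest score, preferring the oldest and then the smallest index. The regret $R^\pi$ of a policy $\pi$ is its cost minus $J_1(\mathbf 1)$.

Let $J',D',g'$ belong to a second path $\mu'$. Telescoping $J'$ along any policy run on $\mu$ gives
$$
\begin{aligned}
\mathbb E\sum_{t=s}^{u-1}|A(t)|={}&\mathbb E\big[J'_s(A(s))-J'_u(A(u))\big]\\
&+\mathbb E\sum_{t=s}^{u-1}\Big[g'_t(A(t),I_t)-\big(\mu_{I_t}(t)-\mu'_{I_t}(t)\big)D'_{t,I_t}(A(t))\Big].
\end{aligned}\tag{1}
$$
In particular,
$$
R^\pi=\sum_{t=1}^T\mathbb E\,g_t(A(t),I_t).\tag{2}
$$

### B. Channel Assumptions

The path is fixed in advance. Let $v_t=\|\mu(t+1)-\mu(t)\|$, where $\|\cdot\|$ is the maximum norm.

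**Assumption 1 (Drift).** We have $\sum_t v_t\le V_T$, where $1\le V_T\le T$. Also $v_t\le\delta$ for a fixed $\delta\in(0,1]$.

**Assumption 2 (Rate region).** Every $\mu(t)$ lies in a compact set $\mathcal K\subseteq[p,P]^M$, where $0<p<P<1$.

The *standard model* has $\mathcal K=[p,P]^M$ and $\delta=1$. This is the coupled model of [1].

### C. Problem Formulation

Let $W\ge1$. In slot $t$, a *$W$-forecast policy* knows its past actions and outcomes, together with $\mu(s)$ for all $s<t+W$. It may randomize. Let $\mathcal R_W$ be the infimum, over these policies, of the worst-case regret over admissible paths.

### D. Notations

Constants $c,C>0$ may change between lines. They may depend on $M,p,P,\mathcal K,\delta$, but never on $T,V_T,W$. The path frozen at slot $k$ is $\mu^{[k]}(s)=\mu(\min\{s,k\})$. We write $\mathbb E_{t,a}$ for a run started from state $a$ in slot $t$.

A *word* is a string of successes $\mathsf S$ and failures $\mathsf F$. Under any policy, a given word of length $n$ has conditional probability at least $\theta^n$, where $\theta=\min\{p,1-P\}$.

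## III. Two-Source Scheduling with Forecasts

### A. Lower Bound

Even with two sources, no fixed window reproduces the oracle.

**Theorem 1 (Two-source lower bound).** *In the standard model with $M=2$ and $T\ge CW$,*
$$\mathcal R_W\ge V_Te^{-CW}.$$

The construction tunes one slot so that the two scores are tied. A perturbation just beyond the forecast then breaks the tie. Its influence is exponentially small, and an invertible linear recurrence shows that it cannot be smaller. See Appendix B.4.

### B. Receding-Horizon Upper Bound

Two paths *meet within $n_0$ at slot $s$* if the following holds. Start their optimal policies in slot $s$ from any two states. Then there are two words, of a common length at most $n_0$, that lead the two runs to the same state.

**Lemma 1.** *Let $M\ge2$, $n_1\ge n_0$, and $t<u\le T+1$. Suppose that $\mu$ and $\mu'$ meet within $n_0$ at every slot in $(t,u-n_1]$. Then*
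$$
|D_{t,i}(a)-D'_{t,i}(a)|\le C|a|\Big(\sum_{t<s<u}e^{-c(s-t)}\|\mu(s)-\mu'(s)\|+e^{-c(u-t)}\mathbb I\{u\le T\}\Big),
$$
*where the constants also depend on $n_0$ and $n_1$.*

With two sources, two runs could avoid each other only by remaining in opposite phases. The next lemma excludes this by comparing three well-separated slots.

**Lemma 2.** *For $M=2$, there is a constant $n_0$ such that any two paths meet within $n_0$ at every slot $s\le T-n_0$.*

**Algorithm 1 (Receding-horizon scheduler).** In each slot $t$:

1. Extend the forecast by its last value, obtaining $\mu^{[t+W-1]}$.
2. Take the action of the optimal policy for that path at $(t,A(t))$.

**Theorem 2 (Two-source upper bound).** *For $M=2$, Algorithm 1 has regret at most $CV_Te^{-cW}$.*

The algorithm does not use $V_T$. Current rates alone give regret $O(V_T)$, and a window of length $O(\log T)$ gives bounded regret. See Appendices B.1–B.3.

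## IV. Multi-Source Scheduling with Forecasts

### A. Lower Bound

A rate vector has a *triple tie* if three of its coordinates are equal.

**Theorem 3 (Multi-source lower bound).** *Suppose that the interior of $\mathcal K$ contains a vector with a triple tie, as it does in the standard model for every $M\ge3$. Then, for every $\delta$,*
$$\mathcal R_W\ge c\min\{V_T,T/W\}-C.$$
*The bound holds even for paths that change in at most $V_T$ slots.*

The hard path contains *probes* spaced more than $W$ slots apart. A probe changes the rate of source 1 by $\pm\epsilon$ in one slot, and that of source 2 by $\pm\epsilon$ in the next. These changes interact only if source 2 follows source 1 in the cyclic order. The probe therefore favors one order by an amount of order $\epsilon^2$.

A forecast contains at most one probe, which cannot pay for a reversal. The oracle sees $m$ probes together and gains order $\epsilon^2\sqrt m$ by choosing the better order. For large $m$, this exceeds the cost of a reversal. See Appendix C.1.

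Capping the ages at $Q$, as in the planner of [1], hides this effect. After $Q$ failures all capped ages agree, whereas the actual ages retain their order.

### B. Lazy Replanning Upper Bound

**Algorithm 2 (Lazy replanning scheduler).** At the first slot $s$ of an episode:

1. Set $\mu'=\mu^{[s+W-1]}$ and follow the optimal policy for $\mu'$.
2. End the episode after the first slot $t$ with $\sum_{u=s}^t\|\mu(u)-\mu'(u)\|\ge1$.

**Theorem 4 (Multi-source upper bound).** *Let $S_T$ be the number of slots with $v_t>0$. For every $M$, Algorithm 2 has regret at most*
$$C\big(1+\min\{T/W,\ \sqrt{V_TT},\ S_T\}\big).$$

Each episode costs a constant; see Appendix C.2. If only the number of changes is limited, to $S_T$, Theorems 3 and 4 give minimax regret $\Theta(\min\{S_T,T/W\})$ for every $W$, up to an additive constant. Under a variation budget, they determine the necessary window.

**Corollary 1 (Necessary window).** *In the standard model, let $C\le\bar R\le cV_T$. The least $W$ with $\mathcal R_W\le\bar R$ is*
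$$
\Theta\big(\log(V_T/\bar R)\big)\quad\text{if }M=2,\qquad\qquad\Theta(T/\bar R)\quad\text{if }M\ge3 .
$$

Thus, when $V_T\to\infty$, bounded regret with three sources requires a forecast covering a constant fraction of the horizon.

## V. Channels without Triple Ties

The lower bound uses three equal rates. Under slow drift, a triple tie is also necessary.

**Theorem 5 (Upper bound without triple ties).** *Let $M\ge2$, and suppose that no vector in $\mathcal K$ has a triple tie. There is $\delta_0>0$, depending only on $\mathcal K$, such that for $\delta\le\delta_0$ Algorithm 1 has regret at most $CV_Te^{-cW}$.*

After a long outage, the oracle serves better channels first. This erases the previous order of sources with different rates. Only the cyclic order within a group of equal rates can survive, and a group of two has just one cyclic order. See Appendix C.4.

Pairs of rates may cross freely. For example, the theorem covers three slow sinusoids that differ only by phase shifts of $2\pi/3$.

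## VI. Conclusion

The coupled oracle can be matched with a logarithmic forecast for two sources, but may need a linear one for three. Triple ties account for the difference.

Our results are for fixed $M$. The constants can grow rapidly with $M$, and both algorithms solve exact dynamic programs. One range remains open: for $M\ge3$ and $W<T/V_T$, we place the minimax regret in the standard model only between orders $V_T$ and $\min\{T/W,\sqrt{V_TT}\}$.

## Appendix A. Structure of the Oracle

### A.1. Value Bounds and No Starvation

**Lemma 3.** *Let $H=4M^2/p$. There is $\kappa\in(0,1/M)$ such that the following hold for every path, every state $a$, and every $t<T$.*

*(a) $0\le J_s(a)-J_s(\mathbf 1)\le H|a|$ for all $s$, and $a_i\le D_{t,i}(a)\le2H|a|$.*

*(b) If $a_j\le\kappa\sqrt{|a|}$, then $g_t(a,j)\ge p/2$.*

*(c) If $\mu_i(s)=\mu_j(s)$ for all $s\ge t$ and $a_i\ge a_j$, the score of $i$ exceeds that of $j$ by at least $p(a_i-a_j)$.*

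*Parts (a) and (b) also hold for the Bayes-optimal $W$-forecast problem under any finitely supported prior on paths.*

*Proof.* In the Bayesian problem, values also depend on the revealed rates, and $D_t$ is averaged over the next forecast. Steps 1–3 apply to both problems.

**Step 1: Compare initial states.** A policy started in slot $t$ can be described by the rates and outcomes it observes. It can therefore be run from any initial ages. Let $\sigma_i\ge1$ count the slots from $t$ through the first delivery of $i$, or through $T$ if there is none. Changing the initial state from $a$ to $b$ changes the cost by $\sum_i(b_i-a_i)\mathbb E\sigma_i$.

Write $\tau_i(t,a)$ for $\mathbb E\sigma_i$ under the optimal policy from $(t,a)$. For $b\ge a$, running each optimal policy from the other state gives
$$
|b|-|a|\le J_t(b)-J_t(a)\le\sum_i(b_i-a_i)\tau_i(t,a).\tag{A.1}
$$

**Step 2: Bound the waiting times.** Let $H^*\le T$ be the largest $\tau_i(t,\mathbf 1)$ over sources, slots, and revealed rates. Put $\Lambda=M^2/p$. Uniformly random scheduling delivers each source with probability at least $p/M$ per slot. Started from $\mathbf 1$, it thus has $\mathbb E|A(s)|\le\Lambda$ in every slot, on every path.

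Consider the following policy from $(t,\mathbf 1)$. It simulates the optimal run from $(t,a)$ using private coins. It schedules uniformly at random during the $\sigma_j$ slots of that simulation, and then acts optimally. Given the path, the simulation is independent of the random scheduling. Hence
$$J_t(\mathbf 1)\le\Lambda\,\mathbb E\sigma_j+\mathbb EJ_{t+\sigma_j}(\mathbf 1)+H^*\Lambda .$$
The simulated run pays at least $\sigma_j^2/2$ for source $j$ in those slots, so
$$J_t(a)\ge\tfrac12\mathbb E\sigma_j^2+\mathbb EJ_{t+\sigma_j}(\mathbf 1).$$
With $\tau=\tau_j(t,a)$, these inequalities yield
$$\tfrac12\tau^2\le\Lambda\tau+\Lambda H^*+J_t(a)-J_t(\mathbf 1).$$

Taking $a=\mathbf 1$ and $\tau=H^*$ gives $H^*\le4\Lambda=H$. Part (a) follows from (A.1) and $|f(a)|\le2|a|$. For general $a$, the same inequality now gives $\tau_j(t,a)\le C\sqrt{|a|}$.

**Step 3: Compare scores.** By (A.1) and Step 2, $D_{t,j}(a)\le Ca_j\sqrt{|a|}$. The oldest source has score at least $p|a|/M$. For small $\kappa$, the gap in (b) is therefore at least $p|a|/(2M)\ge p/2$.

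**Step 4: Equal rates.** In (c), $J_{t+1}$ is symmetric in coordinates $i$ and $j$. Exchanging these coordinates of $r_j(a)$ gives a state that dominates $r_i(a)$, with total age larger by $a_i-a_j$. Apply (A.1). ∎

Call a policy *fair* if it never selects a source with $a_j\le\kappa\sqrt{|a|}$. By (b) and our tie-breaking rule, optimal policies and Bayes-optimal policies are fair. So are Algorithms 1 and 2.

Let $L_0=\lceil(M/\kappa)^2\rceil$. Under a fair policy, the word $\mathsf F^{L_0}\mathsf S^M$ delivers every source once. Indeed, during its successes a source already delivered has age at most $M$, while $|a|>L_0$.

Splitting the preceding slots into disjoint runs of length $L_0+M$ gives, for every fair policy,
$$
\Pr\{|A(t)|\ge k\}\le Ce^{-ck},\qquad \mathbb E_{s,a}|A(s+n)|\le C+C|a|e^{-cn}.\tag{A.2}
$$
The first bound is for a run started from $A(1)=\mathbf 1$.

### A.2. Service Order after an Outage

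**Lemma 4.** *For every $\nu\in[p,P]^M$ there are $\eta_\nu>0$, $n_\nu$, and $C_\nu$ with the following property. Suppose that $\|\mu(s)-\nu\|\le\eta_\nu$ on $[t,t+n_\nu]\subseteq[1,T]$. Suppose also that $a_i\in[L,L+\rho]$ on a nonempty set $B$ and $a_i\le\rho$ outside $B$, where $\rho\ge1$ and $L\ge C_\nu\rho$. Then the optimal action at $(t,a)$ lies in $B$ and maximizes $\nu_i$ over $B$.*

*Proof.*

**Step 1: Reduce to completion times.** For a set $E$ of sources, let $\psi^\mu(E)$ be the minimum of $\mathbb E\sum_{i\in E}\sigma_i$ over policies started in slot $t+1$. The value function of this problem is monotone in the set of undelivered members of $E$. Some minimizing policy therefore selects only such members. It finishes, or reaches the horizon, after $N$ slots, where $\Pr\{N>k\}\le Ce^{-ck}$.

Let $(b,E)$ be $(f(a),B)$ or $(r_i(a),B\setminus\{i\})$. We claim that
$$0\le J_{t+1}(b)-J_{t+1}(\mathbf 1)-L\psi^\mu(E)\le C\rho.\tag{A.3}$$
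For the lower bound, run the optimal policy for $b$ from $\mathbf 1$, and use $b_j-1\ge L$ on $E$.

For the upper bound, follow the minimizing policy for its $N$ slots and then act optimally. The first part costs at most $L\psi^\mu(E)+M\,\mathbb E[N(\rho+1+N)]$. If slots remain, all ages are then at most $\rho+1+N$. Lemma 3(a) bounds the remaining cost, since $J_s(\mathbf 1)$ is nonincreasing in $s$.

**Step 2: Evaluate the completion times.** Define
$$
\psi(E)=\sum_{i,j\in E,\ i\le j}\frac1{\max\{\nu_i,\nu_j\}},\qquad w(i,E)=\nu_i\big[\psi(E)-\psi(E\setminus\{i\})\big].
$$
Then $w(i,E)=0$ for $i\notin E$. For $i\in E$,
$$w(i,E)=\sum_{j\in E}\frac{\nu_i}{\max\{\nu_i,\nu_j\}}\le|E|,$$
with equality exactly when $\nu_i$ is largest in $E$.

Consider a policy that selects only from the undelivered set $E_s$. Its objective is $\mathbb E\sum_s|E_s|$. Selecting $i$ decreases $\psi(E_s)$ in expectation by $(\mu_i(s)/\nu_i)\,w(i,E_s)$. Sum over the first $n_\nu$ slots and use the tail of $N$. The objective is at least $\psi(E)-C(\eta_\nu+e^{-cn_\nu})$, and selecting the largest $\nu_i$ attains $\psi(E)$ within the same error.

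With (A.3), this gives
$$\mu_i(t)D_{t,i}(a)/L=w(i,B)+O(\eta_\nu+e^{-cn_\nu}+\rho/L).$$
There are finitely many pairs $(i,B)$, so suitable constants prove the claim. ∎

### A.3. Reachable States

Fix $\nu$. A *class* consists of all sources with a given value of $\nu_i$. Its *list* orders them by decreasing age, with ties ordered by increasing index. A failure preserves every list. A delivery moves the delivered source to the end of its list.

An action is *orderly* if it selects the head of a list. Orderly actions can only rotate lists. A state is *sorted* if its ages are a permutation of $1,\dots,M$ and $\nu_i>\nu_j$ implies $a_i>a_j$. A sorted state is determined by its lists.

**Lemma 5.** *There are $n_0$ and $Q_0$, depending on $\nu$, with the following property. Let $\|\mu(s)-\nu\|\le\eta_\nu$ on $[t,t+n_0+n_\nu]\subseteq[1,T]$. Run the optimal policy from any state in slot $t$, using words of length exactly $n_0$.*

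*(a) Some sorted state is reachable.*

*(b) If the policy is always orderly, every sorted state whose lists are rotations of the initial lists is reachable.*

*(c) Suppose that all classes have at most two members. If the policy is orderly in these $n_0$ slots at all states with distinct ages and $|a|\le Q_0$, then every sorted state is reachable.*

*Proof.* Begin with $\mathsf F^{L_0}\mathsf S^M$, after which the ages are a permutation of $1,\dots,M$. Choose integers $L_1\ge2MC_\nu$ and $L_2\ge(L_1+3M)C_\nu$. Append $M$ words of the form
$$\omega_k=\mathsf F^{L_1}\mathsf S^k\mathsf F^{L_2+M-k}\mathsf S^M,\qquad 0\le k<M.$$
These words all have the same length, which determines $n_0$. During them, the ages are distinct and sum to at most $Q_0=M(L_1+L_2+3M)$.

Apply Lemma 4 to each run of successes, with $B$ the set of sources not yet delivered in that run. Use $(L,\rho)=(L_1,2M)$ for the first run and $(L_2,L_1+3M)$ for the second. Each run delivers distinct sources, starting with the largest $\nu_i$. Every $\omega_k$ thus ends in a sorted state, which proves (a).

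Under orderly actions, $\omega_0$ rotates each list by a full turn. Now fix a class with at least two members, and let $k-1$ be the number of sources with larger rate. Then $\omega_k$ rotates that class by one extra position and leaves the other lists unchanged. At most $M$ such words produce any collection of rotations, and we pad with $\omega_0$. This proves (b). It also proves (c), since all orders of at most two sources are rotations of each other. ∎

## Appendix B. Two-Source System Proofs

### B.1. Proof of Lemma 1

Put $U_s=J_s-J'_s$ and $e_s=\|\mu(s)-\mu'(s)\|$. From slot $t+1$, let $X$ be an optimal run on $\mu'$, and let $Y$ be an independent optimal run on $\mu$. Use the action of each run in the Bellman equation of the other path. Lemma 3(a) gives
$$
\begin{aligned}
U_s(X_s)&\le\mathbb E[U_{s+1}(X_{s+1})\mid X_s]+2H|X_s|e_s,\\
U_s(Y_s)&\ge\mathbb E[U_{s+1}(Y_{s+1})\mid Y_s]-2H|Y_s|e_s.
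\end{aligned}
$$

Let $\sigma$ be the first slot with $X_s=Y_s$. From any slot covered by the hypothesis, the runs meet within $n_0$ slots with probability at least $\theta^{2n_0}$. Hence $\Pr\{\sigma>s\}\le Ce^{-c(s-t)}$ for $s\le u$.

Subtract the two inequalities and sum up to $\min\{\sigma,u\}$. The terminal difference is zero if $\sigma\le u$ or $u=T+1$. Otherwise it is at most $H(|X_u|+|Y_u|)$.

Start the runs from $f(a)$ and $r_i(a)$, in both orders. Then $|X_s|,|Y_s|\le|a|+M(s-t)$, and the linear factor is absorbed by decreasing $c$. Since $D_{t,i}(a)-D'_{t,i}(a)=U_{t+1}(f(a))-U_{t+1}(r_i(a))$, the lemma follows. ∎

### B.2. Proof of Lemma 2

Let $L=\lceil\kappa^{-2}\rceil$, $N=\lceil(2L/\kappa)^2\rceil$, and $n_0=N+2L+2$. Consider the three slots $s+N$, $s+N+L$, and $s+N+2L$. For each such slot $u$, let $x(u)$ and $y(u)$ be the sources selected by the two policies when all transmissions since $s$ have failed.

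Suppose that $x(u)=y(u)$ for one of these slots. Give both runs successes exactly at $u$ and $u+1$. Fairness forces the second delivery to be of the other source, so the runs meet.

Otherwise, choose two of the slots, $u<u'$, with $x(u)=x(u')=i$. Then $y(u')=j$, where $j$ is the other source.

Give the first run successes exactly at $u$, $u'$, and $u'+1$. At $u'$, source $i$ has age at most $2L\le\kappa\sqrt N$ and source $j$ has age above $N$, so $j$ is delivered. At $u'+1$, source $j$ has age one and source $i$ has age above $L$, so $i$ is delivered.

Give the second run successes exactly at $u'$ and $u'+1$. It also delivers $j$ and then $i$. The runs meet at $u'+2$. ∎

### B.3. Proof of Theorem 2

The paths $\mu^{[k]}$ and $\mu^{[k+1]}$ agree through slot $k$ and differ by $v_k$ afterwards. By Lemmas 1 and 2, with $u=T+1$, their reset benefits satisfy
$$|D^{[k+1]}_{t,i}(a)-D^{[k]}_{t,i}(a)|\le C|a|e^{-c(k-t)}v_k,\qquad k\ge t.\tag{B.1}$$
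The selected action has zero gap for $\mu^{[t+W-1]}$. Telescoping (B.1) up to $\mu^{[T]}=\mu$ gives
$$g_t(A(t),I_t)\le C|A(t)|\sum_{k\ge t+W-1}e^{-c(k-t)}v_k .$$
By (A.2), $\mathbb E|A(t)|\le C$. Sum over $t$ and apply (2). ∎

### B.4. Proof of Theorem 1

Fix a scalar $\nu\in(p,P)\setminus\{1/2\}$ and a large integer $m$. Put $x=2m\nu/(2m+1)\ge p$ and $a^\circ=(m+1,m)$. Bars denote quantities for the constant path $(\nu,\nu)$, on which Max-Age is optimal by Lemma 3(c).

The hard path consists of stages. Within a stage, the rates are $(\nu,\nu)$ except in two slots:

- slot $s$, preceded by $L_0+m+4$ slots of the stage, has rates $(x,\nu)$;
- slot $u=s+n+1$, followed by $n'$ slots of the stage, has rates $(\nu+\zeta\epsilon,\nu-\zeta\epsilon)$.

Each stage has an independent uniform sign $\zeta$. We choose $n\ge W$, $n'$, and $\epsilon$ below.

**Step 1: Reach the decision state.** Let the stage begin with $\mathsf F^{L_0}\mathsf S^2$. By Lemma 3(b), any policy either incurs a gap of at least $p/2$ or reaches $(2,1)$ or $(1,2)$. Continue with $\mathsf{FSS}$ from $(2,1)$, and with $\mathsf{SSS}$ from $(1,2)$. Under Max-Age, both words lead to $(2,1)$.

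These three slots lie at least $m$ slots before $s$. By Lemmas 1 and 2, their scores are within $Ce^{-cm}$ of the constant-path scores. Fix $m$ so large that, by Lemma 3(c), deviating from Max-Age there has gap at least $p/2$.

Finally append $\mathsf F^{m-1}$. With probability at least $\theta^{L_0+m+4}$, the policy has either incurred a gap of at least $p/2$ or reached $A(s)=a^\circ$.

**Step 2: Find a signal that survives $n$ slots.** For a state $b$ with distinct ages, let $b^+$ and $b^-$ be its larger and smaller entries. Let $\chi(b)=1$ if source 1 is older, and $\chi(b)=-1$ otherwise. The Max-Age transition operator $\mathcal P$ at rate $\nu$ satisfies
$$
\begin{aligned}
\mathcal P\chi&=(1-2\nu)\chi,\\
\mathcal P(\chi b^-)&=(1-\nu)\chi b^-+(1-2\nu)\chi,\\
\mathcal P(\chi b^+)&=(1-\nu)\chi b^+-\nu\chi b^-+(1-2\nu)\chi .
\end{aligned}
$$
It thus acts invertibly on the span of these three functions. Put $y_n=\mathcal P^n(\chi\,|b|)$ and
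$$z_n=(\nu-x)\,y_n(f(a^\circ))+x\,y_n(r_1(a^\circ))-\nu\,y_n(r_2(a^\circ)).$$
The sequence $z_n$ obeys a third-order linear recurrence with an invertible companion matrix. Moreover,
$$z_0=(\nu-x)(2m+3)-x(m+2)-\nu(m+3)<0 .$$
Running the recurrence backward shows that $|z_n|\ge e^{-CW}$ for some $n\in\{W,W+1,W+2\}$. Fix this $n$.

**Step 3: Compute the score difference.** On the constant path, the cost-to-go is affine in $(b^+,b^-)$. Its coefficients are the mean times to the first and second success, truncated at the horizon. Up to an error $C|b|e^{-c(T-t)}$, the reset benefit is therefore $|b|/\nu$ for the older source and $2b^-/\nu$ for the younger. Our choice of $x$ gives
$$x\bar D_{s,1}(a^\circ)-\nu\bar D_{s,2}(a^\circ)=O(e^{-cn'}).$$

Let $J^\zeta$ belong to the path that is constant except in slot $u$. Take $\epsilon=c_1/(m+n)$ with $c_1$ small. States reachable from $(s,a^\circ)$ by slot $u$ have distinct ages, each at most $m+n+2$.

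Backward induction from $u$ to $s+1$ shows that Max-Age is optimal at these states. Indeed, if this holds at later slots, (1) shows that the current scores differ from the constant-path scores by at most $C\epsilon(m+n)<p/2$. Lemma 3(c) then selects the older source.

Applying (1) once more gives, for each successor $b$ of $a^\circ$,
$$J^\zeta_{s+1}(b)=\bar J_{s+1}(b)-\zeta\epsilon\,y_n(b)/\nu+O(e^{-cn'}).$$
By Lemmas 1 and 2, later stages change the reset benefits at $(s,a^\circ)$ by $O(e^{-cn'})$. On the actual path, therefore,
$$xD_{s,1}(a^\circ)-\nu D_{s,2}(a^\circ)=\zeta\epsilon z_n/\nu+O(e^{-cn'}).$$
Choose $n'=C_1W$, with $C_1$ a large integer, so that the error is at most half the main term.

**Step 4: Sum over stages.** The history and the action in slot $s$ are independent of $\zeta$. At $a^\circ$, the policy thus incurs a gap of at least $\epsilon|z_n|/2$ with probability one half. With Step 1, the expected sum of gaps in each stage is at least $e^{-CW}$.

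A stage has length at most $CW$ and variation $2(\nu-x)+2\epsilon\le1$. Since $V_T\le T$, at least $cV_T/W$ stages fit. Keep the remaining rates constant, apply (2), and absorb the factor $c/W$ into the exponential. ∎

## Appendix C. Multi-Source System Proofs

### C.1. Proof of Theorem 3

After relabeling and a small perturbation, the interior of $\mathcal K$ contains a vector $\nu$ whose only class with more than one member is $\{1,2,3\}$. Fix $0<\eta\le\min\{\eta_\nu,\delta/2\}$ such that the closed $\eta$-ball around $\nu$ lies in $\mathcal K$.

For a small $\epsilon\in(0,\eta)$, put
$$\ell=\lceil\log^2(1/\epsilon)\rceil,\qquad m=\lceil\epsilon^{-6}\rceil,\qquad\gamma=\frac{\eta}{2M^2\ell^M}.$$
Constants in Steps 1–4 do not depend on $\epsilon$. As $\epsilon\to0$, we have $\epsilon\ell/\gamma\to0$ and $me^{-c\ell}\to0$.

Let $t_k=k(W+4\ell)$ for $1\le k\le N$, where $N$ is a multiple of $m$ and $(N+1)(W+4\ell)\le T$.

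**Step 1: Construct a background without near-ties.** The background path $\mu^0$ equals $\nu$, except in coordinates $i\ge4$ during the intervals $[t_k-\ell,t_k+1]$. In these slots we require that, at every state with $|a|\le\ell$, scores from different classes differ by at least $\gamma$.

Choose the rates backward in time. The benefits $D^0_{t,i}\ge1$ depend only on later rates. Draw the coordinates $\mu_i^0(t)$, $i\ge4$, independently and uniformly from $[\nu_i-\eta,\nu_i+\eta]$. Each of at most $M^2\ell^M$ requirements fails with probability at most $\gamma/\eta$. A valid choice therefore exists, and we fix one.

Let $\pi^0$ be the optimal policy for $\mu^0$. It is always orderly, by Lemma 3(c).

The *orientation* of a state is positive if the list of $\{1,2,3\}$ is a rotation of $(1,2,3)$, and negative otherwise. Orderly actions preserve it. By Lemma 5(b), two independent runs of $\pi^0$ on $\mu^0$ with the same orientation meet after a time with an exponential tail. They can then be kept together.

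With (A.2), this gives, for $s\le u\le T$ and any function with $|\Phi(x)|\le|x|$,
$$
\begin{aligned}
\big|\mathbb E^0_{s,a}\Phi(A(u))-\mathbb E^0_{s,b}\Phi(A(u))\big|\le{}&C(|a|+|b|)e^{-c(u-s)}\\
&+C\,\mathbb I\{a,b\text{ have different orientations}\}.
\end{aligned}\tag{C.1}
$$
Here $\mathbb E^0$ refers to $\pi^0$ run on $\mu^0$.

**Step 2: Add the probes.** Let $\zeta_k,\zeta'_k$ be independent uniform signs. The random path $\mu$ equals $\mu^0$, except that
$$\mu_1(t_k)=\nu_1+\epsilon\zeta_k,\qquad\mu_2(t_k+1)=\nu_2+\epsilon\zeta'_k .$$
Each sign affects a different slot, so the cost of the fixed policy $\pi^0$ is affine in each sign. Averaging over a sign is the same as setting it to zero. In particular, the mean cost of $\pi^0$ is $J_1^0(\mathbf 1)$.

**Step 3: A forecast policy gains almost nothing.** It suffices to consider the Bayes-optimal $W$-forecast policy, which is fair.

In slot $t$, let $\widehat G(b)$ be the cost of $\pi^0$ from $(t+1,b)$ with all currently unrevealed signs set to zero. Define
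$$\widehat D_i=\widehat G(f(a))-\widehat G(r_i(a)),\qquad\widehat g_t(a,i)=\mu_{i^0}(t)\widehat D_{i^0}-\mu_i(t)\widehat D_i,$$
where $i^0=\pi^0_t(a)$. Telescope the conditional expected cost-to-go of $\pi^0$ along the run of the forecast policy. This shows that the mean cost of the forecast policy is
$$J_1^0(\mathbf 1)+\sum_t\mathbb E\,\widehat g_t(A(t),I_t).$$

After the last probe, $\widehat g_t=g_t^0\ge0$. For earlier $t$, let $k$ be the least index with $t\le t_k+1$, and put $d=(t_k-t)^+$. All probes after the $k$th are unrevealed. We claim that
$$|\widehat g_t(a,i)-g_t^0(a,i)|\le C\epsilon|a|e^{-cd}+C\epsilon\,\mathbb I\{i\text{ is not orderly}\}.\tag{C.2}$$

For $d=0$, this follows from (1) and Lemma 3(a). For $d>0$, the same two facts give
$$\widehat G(b)-J^0_{t+1}(b)=\mathbb E^0_{t+1,b}\Phi(A(t_k))$$
for a function with $|\Phi(x)|\le C\epsilon|x|$. Now apply (C.1), noting that $f(a)$ and $r_i(a)$ have the same orientation when $i$ is orderly.

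Suppose that the ages are distinct. There are three cases.

- If $i=i^0$, then $\widehat g_t=0$.
- If $i$ is not orderly, then $g_t^0\ge p$ by Lemma 3(c).
- If $i\ne i^0$ is orderly, it belongs to a different class from $i^0$. Then $g_t^0\ge\gamma$ whenever $d\le\ell$ and $|a|\le\ell$.

For small $\epsilon$, we have $C\epsilon\ell\le\gamma$ and $C\epsilon+\gamma\le p$. In all three cases, (C.2) then gives
$$\widehat g_t(a,i)\ge-C|a|e^{-cd}\,\mathbb I\{d>\ell\text{ or }|a|>\ell\}.$$
By (A.2), these terms sum in expectation to at least $-Ce^{-c\ell}$ per probe.

Equal ages occur only when two sources have never been delivered, which implies $|A(t)|\ge t$. In that case we use $\widehat g_t\ge-C|a|$. By (A.2), the total contribution of these slots is at least $-C$. Every $W$-forecast policy thus has mean cost at least
$$J_1^0(\mathbf 1)-CNe^{-c\ell}-C.\tag{C.3}$$

**Step 4: The oracle gains by choosing the orientation.** Put $\xi_k=\zeta_k\zeta'_k$, and define
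$$
\phi_k(b)=\mathbb I\{\pi^0_{t_k+1}(b)=2\}\,D^0_{t_k+1,2}(b),\qquad h_k(a)=\mathbb I\{\pi^0_{t_k}(a)=1\}\,\phi_k(r_1(a)).
$$
If $\pi^0$ selects source 1, that source heads its list and still does after a failure. Thus $\phi_k(f(a))=0$ in this case. In the negative orientation, a delivery of source 1 makes source 3 the head. Hence $h_k$ vanishes on that orientation.

The state $\mathbf 1$ has positive orientation. Let $\beta_k=\mathbb E^0_{t_k-\ell,\mathbf 1}\,h_k(A(t_k))$. We claim that $c\le\beta_k\le C$. The upper bound follows from Lemma 3(a) and (A.2).

For the lower bound, let $j$ be the number of sources with rate above $\nu_1$, and take $L_1$ from the proof of Lemma 5. Consider the last $n_0+L_1+j\le\ell$ slots before $t_k$. Use Lemma 5(b) to reach the sorted state with list $(1,2,3)$, and append $\mathsf F^{L_1}\mathsf S^j$. By Lemma 4 and orderliness, $\pi^0$ selects source 1 at $t_k$, and source 2 after a success. So $h_k\ge1$ with probability at least $\theta^{n_0+L_1+M}$, which proves the claim.

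Divide the probes into groups of $m$ consecutive indices. For a given group, let $Z=\sum_k\beta_k\xi_k$ over its members. We construct a comparison policy that knows only $\xi=(\xi_k)_k$. For this group it wants the positive orientation if $Z>0$, and the negative one otherwise.

The policy follows $\pi^0$, with one exception. If the orientation is wrong $2\ell$ slots before the first probe of a group, it selects the second source in the list of $\{1,2,3\}$ until that source is delivered, for at most $\ell$ slots. This delivery reverses the orientation. The attempt fails with probability at most $(1-p)^\ell$.

An attempt lasts at most a geometric number of slots, and is followed by at least $\ell$ slots of a fair policy. Induction over groups using (A.2) gives $\mathbb E[\,|A(t)|\mid\xi]\le C$. Since $g^0_t(a,i)\le2H|a|$, the expected sum of gaps is at most $C$ per group.

Apply (1) with reference path $\mu^0$. Given $\xi$ and $A(t_k)$, the sign $\zeta_k$ is uniform, so the perturbation term in slot $t_k$ has mean zero. The term in slot $t_k+1$ is
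$$-\epsilon\,\mathbb E\big[\zeta'_k\,\phi_k(A(t_k+1))\big]=-\epsilon^2\,\mathbb E\big[\xi_k\,h_k(A(t_k))\big].$$
Indeed, only the change $\epsilon\zeta_k$ in the delivery probability of source 1 is correlated with $\zeta'_k$.

Applying (C.1) from slot $t_k-\ell$ gives
$$\mathbb E[h_k(A(t_k))\mid\xi]=\beta_k\,\mathbb I\{Z>0\}+O(e^{-c\ell}).$$
One group therefore changes the mean cost by at most
$$C-\epsilon^2\,\mathbb EZ^++Cme^{-c\ell}.$$
Khintchine's inequality states that $\mathbb E|Z|\ge c(\sum_k\beta_k^2)^{1/2}$. Hence $\mathbb EZ^+\ge c\sqrt m\ge c\epsilon^{-3}$, and the change is at most $-2$ for small $\epsilon$. The oracle is no worse than the comparison policy, so its mean cost is at most
$$J_1^0(\mathbf 1)-2N/m.\tag{C.4}$$

**Step 5: Count the probes.** Fix $\epsilon$ small enough for the preceding steps and for $Cme^{-c\ell}\le1$. By (C.3) and (C.4), every $W$-forecast policy has mean regret at least $N/m-C$.

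The path changes in at most $N(\ell+3)$ slots, each time by at most $2\eta\le\delta$. Take the largest multiple $N$ of $m$ with
$$N(\ell+3)\le V_T,\qquad(N+1)(W+4\ell)\le T.$$
Since $\ell$ and $m$ are now constants, the theorem follows. If no positive $N$ qualifies, the bound holds trivially after enlarging $C$. ∎

### C.2. Proof of Theorem 4

The episodes depend only on the path. Consider an episode $[s,u)$ with planning path $\mu'$. Its total mismatch $\sum_t\|\mu(t)-\mu'(t)\|$ is less than two. By (1), Lemma 3(a), and (A.2), the expected cost of any fair policy during the episode is
$$J'_s(\mathbf 1)-J'_u(\mathbf 1)+\mathbb E\sum_{t=s}^{u-1}g'_t(A(t),I_t)+O(1).$$
The gaps are zero for Algorithm 2 and nonnegative for the oracle. Each episode thus contributes at most $C$ to the regret.

Every episode except possibly the last has mismatch at least one. Such an episode is longer than $W$ and contains a change of rates. Its length $n_j$ and internal variation $V_j$ also satisfy $n_jV_j\ge1$. The number of these episodes is therefore at most $T/W$, at most $S_T$, and at most
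$$\sum_j\sqrt{n_jV_j}\le\sqrt{TV_T}.\qquad∎$$

### C.3. Proof of Corollary 1

Theorems 2 and 4 show that windows of the stated orders suffice. Conversely, suppose that $\mathcal R_W\le\bar R$.

For $M=2$, Theorem 1 gives $W\ge c\log(V_T/\bar R)$ unless $W>T/C$. The latter case implies the same bound, because $V_T\le T$.

For $M\ge3$, Theorem 3 gives $\min\{V_T,T/W\}\le C\bar R$. When $\bar R\le cV_T$ with $c$ small, the minimum must be $T/W$. Thus $W\ge T/(C\bar R)$. ∎

### C.4. Proof of Theorem 5

**Step 1: Compare with a constant path.** Fix $\nu\in\mathcal K$. Its classes have at most two members. The optimal policy for the constant path $\nu$ is orderly by Lemma 3(c). By Lemma 5(c), it can reach every sorted state in $n_0$ slots.

Let $\mu$ be within $\eta'\le\eta_\nu$ of $\nu$ on $[t,t+n']\subseteq[1,T]$, where $n'\ge n_0+n_\nu$. By Lemma 5(a), its optimal policy can reach some sorted state. The two paths therefore meet within $n_0$ at every slot in $(t,\,t+n'-n_0-n_\nu]$.

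By Lemmas 1 and 3(a), their scores at $(t,a)$ differ by at most $C|a|(\eta'+e^{-cn'})$. The constants depend on $\nu$, but not on $\eta'$ or $n'$. Choose $\eta'$ and $n'$ so that this bound is below $p/2$ for $|a|\le Q_0$. By Lemma 3(c), the optimal action for $\mu$ in slot $t$ is then orderly at every such state with distinct ages.

**Step 2: Compare two nearby paths.** Suppose that a path stays within $\eta'$ of $\nu$ on $[s,s+n_0+n']\subseteq[1,T]$. By Step 1 and Lemma 5(c), its optimal policy can reach every sorted state from any state in slot $s$. Any two such paths therefore meet within $n_0$ at $s$.

**Step 3: Use compactness.** Cover $\mathcal K$ by finitely many open balls with centers $\nu$ and radii $\eta'(\nu)/2$. Over these centers, define
$$n_1=\max_\nu\big(n_0(\nu)+n'(\nu)\big),\qquad\delta_0=\min_\nu\frac{\eta'(\nu)}{2(n_1+1)}.$$

Let $\delta\le\delta_0$, and consider $\mu^{[k]}$ and $\mu^{[k+1]}$ at a slot $s\le T-n_1$. Choose a ball containing $\mu^{[k]}(s)$. Both paths stay within $\eta'(\nu)$ of its center for the next $n_1$ slots, so they meet within $n_1$ at $s$.

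Lemma 1, with $u=T+1$, now gives (B.1). The rest of Appendix B.3 does not use $M=2$, and it yields regret at most $CV_Te^{-cW}$. ∎
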